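\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[utf8]{inputenc}

\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Theorem}[Proposition]{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\dv}{\operatorname{div}}
\newenvironment{pf}{\noindent\textbf{Proof.}}{\hfill$\Box$\bigskip}

\title{The Fisher information of Wasserstein barycenters and the bias of entropic regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that Fisher information is subadditive under optimal coupling: $J(X+Y)\le J(X)+J(Y)$ whenever the square integrable random vectors $X,Y$ are optimally coupled for the quadratic cost. The constants are sharp in every dimension. Hence the Wasserstein barycenter of two laws with finite Fisher information has finite Fisher information. For three laws in the plane this is false. For positive densities with finite fourth moments and scores of at most linear growth we also bound the Fisher information integrated along the Wasserstein geodesic. For such laws the Sinkhorn divergence is therefore within $O(\varepsilon^2)$ of the transportation cost, as in the Gaussian case, with no assumption on the optimal map.
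\end{abstract}

\section{Introduction.}

Since the work of Cuturi \cite{Cu}, transportation costs and barycenters are commonly computed with an entropic penalty, and it matters in statistics how much the penalty changes the answer. Let $\mathcal P_2$ be the set of probabilities on $\R^d$ with finite second moment and $\W_2$ the quadratic Wasserstein distance. We write $H(\mu)=\int r\log r$ if $\mu$ has density $r$, and $H(\mu)=+\infty$ if it has none. The regularized cost is
$$\W_{2,\varepsilon}^2(P,Q)=\min_{\gamma\in\Pi(P,Q)}I_\varepsilon[\gamma],\qquad I_\varepsilon[\gamma]=\int|x-y|^2d\gamma+\varepsilon H(\gamma),$$
where $\Pi(P,Q)$ is the set of couplings of $P$ and $Q$.

Del Barrio and Loubes \cite{dBL} computed this cost and the associated barycenters for Gaussian laws (see also \cite{JMPC,MGM}), and concluded that the penalty acts much like a convolution with a Gaussian kernel. Their formula also gives the size of the effect. For laws with finite entropy set
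\begin{equation}\label{R}
R_\varepsilon(P,Q)=\W_{2,\varepsilon}^2(P,Q)-\W_2^2(P,Q)+\tfrac{d\varepsilon}2\log(\pi\varepsilon)-\tfrac\varepsilon2\big(H(P)+H(Q)\big).
\end{equation}
For Gaussians with positive definite covariances $\Sigma_1,\Sigma_2$, Theorem 2.2 in \cite{dBL} yields
$$R_\varepsilon(P,Q)=\tfrac{\varepsilon^2}{16}\Tr\big((\Sigma_1^{1/2}\Sigma_2\Sigma_1^{1/2})^{-1/2}\big)+o(\varepsilon^2).$$
The last two terms in (\ref{R}) cancel in the Sinkhorn divergence
$$S_\varepsilon(P,Q)=\W_{2,\varepsilon}^2(P,Q)-\tfrac12\W_{2,\varepsilon}^2(P,P)-\tfrac12\W_{2,\varepsilon}^2(Q,Q),$$
whose bias is therefore of order $\varepsilon^2$ in the Gaussian case.

Beyond that case, $R_\varepsilon=o(\varepsilon)$ is known in wide generality \cite{Pal,MS}, but the second order theory is conditional. Let $(X,Y)$ be an optimal coupling of $P$ and $Q$, and let $\rho_t$ be the law of $(1-t)X+tY$. This is McCann's interpolation \cite{Mc}, and also the barycenter of $P$ and $Q$ with weights $1-t$ and $t$. Writing $J$ for the Fisher information, the trace above is the Gaussian value of
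$$\mathcal J(P,Q)=\int_0^1J(\rho_t)\,dt.$$
Conforti and Tamanini \cite{CT} and Chizat et al.\ \cite{CRLVP} showed that $\mathcal J$ governs the term of order $\varepsilon^2$, provided that it is finite. The general bound on $\mathcal J$ in \cite[Proposition 1]{CRLVP} requires derivatives up to order three of the unknown transportation potential. Chizat \cite[Section 3.1]{Ch} bounds the bias of regularized barycenters by the same quantity, and points out that no a priori estimate of it is available.

The obstacle is a basic question: does a barycenter inherit Sobolev regularity from its inputs? Convolutions do, by Stam's inequality \cite{St}. Barycenters are known to inherit integrability of the density \cite{Mc,AC,BP}. The Fisher information bound for penalized barycenters in \cite{CEK} degenerates as the penalty vanishes. Caffarelli's theory \cite{Caf} needs local lower bounds on the densities and a convex target domain, and Kolesnikov's Sobolev estimates \cite{Ko} need a log-concave target. Between two laws with finite Fisher information the optimal map may well be discontinuous.

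We answer this question and draw the consequences for regularization.
\begin{itemize}
\item For all $P,Q\in\mathcal P_2$ with finite Fisher information and $0<t<1$,
$$J(\rho_t)\le\frac{J(P)}{(1-t)^2}+\frac{J(Q)}{t^2},$$
and neither coefficient can be lowered (Theorem \ref{main}).
\item Finite Fisher information always passes from $k\ge2$ laws in $\mathcal P_2$ to their barycenter if $k=2$ or $d=1$. In every other case it can be lost (Theorem \ref{three}).
\item For positive densities with finite fourth moments and scores of at most linear growth, $\mathcal J(P,Q)$ has an explicit bound (Theorem \ref{integrated}). For these laws $R_\varepsilon$ and $S_\varepsilon-\W_2^2$ are $O(\varepsilon^2)$ (Theorem \ref{cost}).
\item The regularized barycenter of two such laws converges to the Wasserstein barycenter in relative entropy, at rate $O(\varepsilon^{1/5})$. For the debiased version in \cite{Ch} the rate is $O(\varepsilon)$ (Theorem \ref{bary}). We do not claim that these two rates are optimal.
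\end{itemize}

Our starting point is a classical integration by parts formula of Bochner type. It was applied to Fisher information by Ball, Barthe and Naor \cite{BBN}, and the case $f(\alpha)=1/\alpha$ of (\ref{spectral}) below is an identity of Kolesnikov \cite{Ko}. The formula contains the Hessian of a log-density, which is where convexity assumptions usually enter. We combine several instances of it so that this Hessian cancels exactly and the remaining terms have a sign.

\section{Fisher information of barycenters.}

The Fisher information of a probability $\mu$ on $\R^d$ is
\begin{equation}\label{J}
J(\mu)=\sup\Big\{\int(2\dv\xi-|\xi|^2)\,d\mu:\ \xi\in C_c^\infty(\R^d;\R^d)\Big\}.
\end{equation}
It is lower semicontinuous under weak convergence. It is finite if and only if $\mu$ has a density $r$ with $\sqrt r\in H^1(\R^d)$, and then $J(\mu)=\int|s_\mu|^2d\mu$, where $s_\mu=-\nabla r/r$ is the score. The same definitions apply on a flat torus. We write $J(X)$ for the Fisher information of the law of $X$.

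We begin with an inequality for functions of one variable. For a smooth $g$ we denote by $g[a,b]$ and $g[a,b,c]$ its divided differences, extended by continuity to equal arguments, and we set
$$\tau_g(a,b,c)=g[a,b]\,g[b,c]+g[b,c]\,g[c,a]+g[c,a]\,g[a,b].$$

\begin{Proposition}\label{alg}
For $\alpha\in(0,1)$ let $x(\alpha)=1/\alpha$, $y(\alpha)=1/(1-\alpha)$ and $f=(x^2+y^2-1)^{1/2}$. Then $\tau_f\le\tau_x+\tau_y$ on $(0,1)^3$.
\end{Proposition}

\begin{pf}
We first show that $f-x-y$ is convex. Put $S=x+y=xy\ge4$. Then
$$f^2=(S-1)^2-2,\qquad x^3+y^3=S^2(S-3),\qquad x^4+y^4=S^2(S^2-4S+2).$$
Since $x'=-x^2$ and $y'=y^2$, we have $x''+y''=2S^2(S-3)$ and $ff'=y^3-x^3$. Differentiating again,
$$f^3f''=3(x^4+y^4)f^2-(x^3-y^3)^2=2S^2\big(S^2(S-3)^2+2S-3\big).$$
From $f\le S-1-\frac1{S-1}$ we get $f^3\le S^2(S-3)+2+\frac2{S-1}$. Therefore
$$f^3(x''+y'')\le2S^2\big(S^2(S-3)^2+2S-4\big)\le f^3f'',$$
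which proves the convexity.

Leibniz's rule gives $g[a,b]g[b,c]=(g^2)[a,b,c]-(g(a)+g(c))g[a,b,c]$. Writing $\bar g=g(a)+g(b)+g(c)$, we obtain
$$\tau_g=3(g^2)[a,b,c]-2\bar g\,g[a,b,c].$$
As $x^2+y^2-f^2$ is constant,
$$\tau_x+\tau_y-\tau_f=2\big(\bar f\,f[a,b,c]-\bar x\,x[a,b,c]-\bar y\,y[a,b,c]\big).$$
The functions $x$, $y$ and $f-x-y$ are convex, so their second divided differences are nonnegative. Also $f\ge\max(x,y)$, because $x,y\ge1$. Hence the right-hand side is nonnegative.
\end{pf}

We call a weight $r$ \emph{admissible} in either of two cases: it is smooth and positive on a flat torus, or $r=\chi^2e^{-V}$ on $\R^d$ with $V$ smooth and $0\le\chi\in C_c^\infty$. We work on $\{r>0\}$, where we write $r=e^{-U}$, and we denote integration against $r$ by $\E_r$. For a smooth vector field $\xi$ let
$$\delta\xi=\xi\cdot\nabla U-\dv\xi,\qquad\text{so that}\qquad\E_r[g\,\delta\xi]=\E_r[\xi\cdot\nabla g].$$
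For a matrix field $F$, $\delta F$ is the vector with entries $\delta(Fe_c)$, $c=1,\dots,d$.

Scores of image measures have this form. Let $\Phi$ be a diffeomorphism, $F=(D\Phi)^{-1}$, and $\nu$ the image of $r$ under $\Phi$. Then $(Fe_c)\cdot\nabla(g\circ\Phi)=(\partial_cg)\circ\Phi$ for every test function $g$, and so
\begin{equation}\label{score}
\delta\big((D\Phi)^{-1}\big)=s_\nu\circ\Phi.
\end{equation}
This identity is local, so it also holds for smooth positive densities on $\R^d$.

By a \emph{Hessian field} we mean a smooth symmetric matrix field $A$ such that $A_{abc}=\partial_aA_{bc}$ is symmetric in its three indices. Sums that involve the eigenvalues $\alpha_1,\dots,\alpha_d$ of $A$ are computed, at each point, in a fixed orthonormal basis that diagonalizes $A$ at that point.

\begin{Proposition}\label{ibp}
If $r$ is admissible and $\xi,\eta$ are smooth vector fields, then
\begin{equation}\label{bochner}
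\E_r[\delta\xi\,\delta\eta]=\E_r[\xi\cdot D^2U\eta]+\E_r\sum_{a,b}\partial_a\xi_b\,\partial_b\eta_a.
\end{equation}
If $A$ is a Hessian field and $f$ is smooth on an open interval containing its eigenvalues, then
\begin{equation}\label{spectral}
\E_r|\delta f(A)|^2=\E_r\Tr\big(f(A)^2D^2U\big)+\tfrac13\E_r\sum_{a,b,c}\tau_f(\alpha_a,\alpha_b,\alpha_c)A_{abc}^2.
\end{equation}
\end{Proposition}

\begin{pf}
Let $\zeta=(\delta\eta)\xi+(\xi\cdot\nabla)\eta$. Direct differentiation gives
$$\delta\zeta=\delta\xi\,\delta\eta-\xi\cdot D^2U\eta-\sum_{a,b}\partial_a\xi_b\,\partial_b\eta_a.$$
Now $r\,\delta\zeta=-\dv(r\zeta)$, and $r\zeta=-\xi\dv(r\eta)+r(\xi\cdot\nabla)\eta$ is smooth and either periodic or compactly supported. In the second case $r$ vanishes together with its first two derivatives on $\{\chi=0\}$, so $\dv(r\zeta)=0$ there, and each term above is bounded after multiplication by $r$. Integrating gives (\ref{bochner}).

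Take $\xi=\eta=Fe_c$ with $F=f(A)$, and sum over $c$. The expression $\sum\partial_aF_{bc}\,\partial_bF_{ac}$ does not depend on the orthonormal basis. In an eigenbasis, $\partial_aF_{bc}=f[\alpha_b,\alpha_c]A_{abc}$ by the Daleckii--Krein formula \cite[Theorem V.3.3]{Bh}. Symmetrizing in $a,b,c$ gives (\ref{spectral}).
\end{pf}

\begin{Theorem}\label{main}
If $P,Q\in\mathcal P_2$ have finite Fisher information and $0<t<1$, then
\begin{equation}\label{stam}
J(\rho_t)\le\frac{J(P)}{(1-t)^2}+\frac{J(Q)}{t^2}.
\end{equation}
Equivalently, every square integrable pair $(X,Y)$ that is optimally coupled satisfies
\begin{equation}\label{sum}
J(X+Y)\le J(X)+J(Y).
\end{equation}
In each dimension, if $J(X+Y)\le c_0J(X)+c_1J(Y)$ for all such pairs, then $c_0\ge1$ and $c_1\ge1$.
\end{Theorem}

\begin{pf}
The two forms are equivalent because $J(\lambda X)=\lambda^{-2}J(X)$, and multiplying $X$ and $Y$ by positive numbers preserves optimality.

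We first prove (\ref{stam}) for smooth positive densities on a torus $\R^d/n\mathbb Z^d$. By \cite{CE}, which rests on Caffarelli's theory, and Schauder estimates, the optimal map for the squared torus distance is induced by $\nabla\varphi$. Here $\varphi$ is smooth, $\varphi-|x|^2/2$ is periodic, $D^2\varphi$ is positive definite, and $|\nabla\varphi(x)-x|$ is the torus distance between $x$ and $\nabla\varphi(x)$.

The map $(1-t)\mathrm{id}+t\nabla\varphi$ induces a diffeomorphism of the torus, so the image $\rho_t$ of $P$ has a smooth positive density $r=e^{-U}$. Let $T_0$ be the inverse of this map and $T_1=\nabla\varphi\circ T_0$. These maps send $\rho_t$ to $P$ and $Q$, and $(1-t)T_0+tT_1=\mathrm{id}$. The map $T_0$ is the gradient of a Legendre transform. Thus $A=(1-t)DT_0$ is a Hessian field with eigenvalues in $(0,1)$, and $tDT_1=I_d-A$. With the functions of Proposition \ref{alg}, (\ref{score}) gives
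$$\E_r|\delta x(A)|^2=\frac{J(P)}{(1-t)^2},\qquad\E_r|\delta y(A)|^2=\frac{J(Q)}{t^2},\qquad\E_r|\delta I_d|^2=J(\rho_t).$$
We apply (\ref{spectral}) to $x$, $y$, $f$ and the constant $1$. Since $x^2+y^2=f^2+1$, the terms with $D^2U$ cancel, and
\begin{multline*}
\frac{J(P)}{(1-t)^2}+\frac{J(Q)}{t^2}-J(\rho_t)\\
=\E_r|\delta f(A)|^2+\tfrac13\E_r\sum_{a,b,c}(\tau_x+\tau_y-\tau_f)(\alpha_a,\alpha_b,\alpha_c)A_{abc}^2.
\end{multline*}
This is nonnegative by Proposition \ref{alg}.

Now let $P,Q$ be as in the statement. Let $(X,Y)$ be their optimal coupling, which is unique in law because $P$ has a density, and let $G$ be an independent standard Gaussian vector. Denote by $P_n,Q_n$ the laws of $X+G/n$ and $Y+G/n$ modulo $n\mathbb Z^d$. They have smooth positive densities. Their scores are conditional expectations of $s_P(X)$ and $s_Q(Y)$, so $J(P_n)\le J(P)$ and $J(Q_n)\le J(Q)$.

Let $X_n\in[-n/2,n/2)^d$ represent $P_n$, and let $Y_n=\nabla\varphi_n(X_n)$, with $\varphi_n$ the potential from $P_n$ to $Q_n$. Then $X_n\to P$ in law, and $\E|X_n-Y_n|^2\le\W_2^2(P,Q)$ by optimality on the torus. Hence $(Y_n)$ is tight. So $Y_n$ lies in $[-n/2,n/2)^d$ with probability tending to one, and $Y_n\to Q$ in law. By Fatou's lemma every limit law of $(X_n,Y_n)$ is an optimal coupling. Consequently $Z_n=(1-t)X_n+tY_n\to\rho_t$ in law.

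Take $\xi\in C_c^\infty(\R^d;\R^d)$ and, for large $n$, its periodic extension $\xi_n$. By the torus case, $\E(2\dv\xi_n-|\xi_n|^2)(Z_n)$ is at most the right-hand side of (\ref{stam}). It converges to $\int(2\dv\xi-|\xi|^2)d\rho_t$, so (\ref{stam}) follows from (\ref{J}).

For sharpness let $d=1$, let $X$ be standard Gaussian, and let $Y=T(X)$ with $T(x)=N\big(x+\frac{\sin\omega x}{2\omega}\big)$. Then $N/2\le T'\le3N/2$. As functions of $X=x$, the scores of $Y$ and $X+Y$ are
$$s_Y=\frac{xT'+T''}{T'^2},\qquad s_{X+Y}=\frac{x+T'^2s_Y}{(1+T')^2}.$$
Therefore $J(X+Y)^{1/2}\ge(\frac N{N+2})^2J(Y)^{1/2}-1$. As $\omega\to\infty$ we have $J(Y)\to\infty$, while $J(X)=1$. So $c_1\ge(\frac N{N+2})^4$ for every $N$, which gives $c_1\ge1$. By symmetry $c_0\ge1$. For $d>1$ we append the same independent Gaussian vector to $X$ and $Y$.
\end{pf}

Consider now $P_1,\dots,P_k\in\mathcal P_2$ with densities, and positive weights $\lambda_i$ with sum one. Their barycenter $\bar P$ is the unique minimizer of $\nu\mapsto\sum_i\lambda_i\W_2^2(P_i,\nu)$, see \cite{AC}. The next result determines how far Theorem \ref{main} extends.

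\begin{Theorem}\label{three}
If $k=2$ or $d=1$, then $J(\bar P)\le\sum_i\lambda_i^{-2}J(P_i)$. If $k\ge3$ and $d\ge2$, then for any weights there are $P_1,\dots,P_k\in\mathcal P_2$ with finite Fisher information such that $J(\bar P)=\infty$.
\end{Theorem}

\begin{pf}
The case $k=2$ is (\ref{stam}). If $d=1$, then $\bar P$ is the law of $\sum_i\lambda_iF_i^{-1}(\Theta)$, where the $F_i^{-1}$ are the quantile functions and $\Theta$ is uniform on $(0,1)$. Nondecreasing functions of $\Theta$ are optimally coupled, so the bound follows from (\ref{sum}) by induction.

For the counterexample we use the usual duality criterion. Suppose that $X_i$ takes values in a set $B_i$, that $\varphi_i(X_i)$ is integrable, and that
\begin{equation}\label{dual}
\sum_i\varphi_i(x_i)\ge\tfrac12\Big|\sum_ix_i\Big|^2\qquad(x_i\in B_i),
\end{equation}
with equality almost surely at $(X_1,\dots,X_k)$. Then the law of $\sum_iX_i$ is the barycenter of the laws of $X_i/\lambda_i$. Indeed, if $X_i'$ has the law of $X_i$ and $Z'$ is arbitrary, then
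$$\sum_i\lambda_i\E|X_i'/\lambda_i-Z'|^2\ge\sum_i\lambda_i^{-1}\E|X_i|^2-2\sum_i\E\varphi_i(X_i),$$
with equality for $X_i'=X_i$ and $Z'=\sum_iX_i$.

Let $k=3$ and $d=2$. The barycenter will consist of six half bumps, which each of the three optimal maps glues together in pairs. Take unit vectors $u_1,u_2,u_3$ with sum zero, and let $\sigma_i$ be the reflection in the line $\R u_i$. Let $\mathcal V$ be the set of the six unit vectors that are orthogonal to some $u_i$. For $v\in\mathcal V$ put $z_i(v)=\frac2{\sqrt3}u_i\cdot v$. As $v$ varies, $(z_1,z_2,z_3)$ runs through the six permutations of $(-1,0,1)$. The two elements of $\mathcal V$ with a given value of $z_i$ are exchanged by $\sigma_i$. Define
$$b_i^v=\frac{z_i(v)}{\sqrt3}u_i,\qquad A_i^v=\Big(\frac56-\frac{z_i(v)^2}2\Big)u_iu_i^T+\frac16vv^T,\qquad c(z)=\frac{z^2}4+\frac{2-3z^2}{100}.$$
The matrices $A_i^v$ are positive definite, and
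$$\sum_ib_i^v=v,\qquad\sum_iA_i^v=I_2,\qquad\sum_ic(z_i(v))=\tfrac12.$$
Set
$$\varphi_i^v(b_i^v+\xi)=c(z_i(v))+v\cdot\xi+\tfrac12\xi\cdot(A_i^v)^{-1}\xi,$$
and note that $\varphi_i^{\sigma_iv}=\varphi_i^v\circ\sigma_i$. Let $B_i$ be the union of three small balls centered at $0$ and $\pm u_i/\sqrt3$. On the ball centered at $b_i^v$ we define $\varphi_i=\max(\varphi_i^v,\varphi_i^{\sigma_iv})$.

We check (\ref{dual}). At a triple of centers $x_i=z_iu_i/\sqrt3$, with $z\in\{-1,0,1\}^3$, the difference between its two sides is
$$\tfrac1{12}(z_1+z_2+z_3)^2+\tfrac3{100}(2-z_1^2-z_2^2-z_3^2).$$
This is positive unless $z$ is a permutation of $(-1,0,1)$. If the balls are small, only the triples $x_i=b_i^v+\xi_i$ with a common $v$ remain. For these put $h=\sum_i\xi_i$. Since $\xi_i\cdot(A_i^v)^{-1}\xi_i\ge2\xi_i\cdot h-h\cdot A_i^vh$,
\begin{equation}\label{local}
\sum_i\varphi_i(x_i)\ge\sum_i\varphi_i^v(x_i)\ge\tfrac12|v+h|^2.
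\end{equation}
This proves (\ref{dual}).

We claim that both inequalities in (\ref{local}) are equalities when $\xi_i=A_i^vh$ with $h$ small and $v\cdot h\ge0$. This is clear for the second. For the first, let $e$ be the unit normal to $u_i$ with $e\cdot v>0$. At $x=b_i^v+\xi$,
$$\varphi_i^v(x)-\varphi_i^v(\sigma_ix)=2(e\cdot\xi)\big(e\cdot v+(u_i\cdot\xi)\,u_i\cdot(A_i^v)^{-1}e\big).$$
For small $\xi$ this has the sign of $e\cdot\xi$. The claim follows because
\begin{equation}\label{side}
e\cdot A_i^vh=\tfrac16(e\cdot v)(v\cdot h).
\end{equation}

Take a smooth radial $g\ge0$ with small support and $g(0)>0$. Let $Z$ have density proportional to
$$\sum_{v\in\mathcal V}g(y-v)^2\,\mathbf 1\{v\cdot(y-v)>0\},$$
and put $X_i=b_i^v+A_i^v(Z-v)$ when $Z$ is near $v$. Then $\sum_iX_i=Z$, and equality holds in (\ref{dual}) almost surely. So the law of $Z$ is the barycenter. Its density jumps across six segments, and hence $J(Z)=\infty$.

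By (\ref{side}), the piece at $v$ is sent to the side of $\R u_i$ that contains $v$. There it gives $X_i$ a density proportional to $g((A_i^v)^{-1}(x-b_i^v))^2$. The piece at $\sigma_iv$ gives the mirror image of this density on the other side. The square root of the density of $X_i$ is therefore Lipschitz with compact support, and $J(X_i)<\infty$.

For $k>3$ we replace $X_3$ by $k-2$ copies of $X_3/(k-2)$, each with the function $\varphi_3((k-2)x)/(k-2)$. Inequality (\ref{dual}) persists by convexity of the square. For $d>2$ we append the same independent Gaussian vector in $\R^{d-2}$ to every $X_i$, and add $\frac k2|x'|^2$ to every $\varphi_i$, where $x'$ denotes the new coordinates.
\end{pf}

\section{Regularized transportation cost.}

The right-hand side of (\ref{stam}) is not integrable in $t$, and finite Fisher information of $P$ and $Q$ does not make $\mathcal J(P,Q)$ finite. For example, let $Y$ have density proportional to $y^2e^{-y^2/2}$ and let $X=Y^3$. Both have finite Fisher information. With $D=3(1-t)y^2+t$, the score of $\rho_t$ at $(1-t)y^3+ty$ is $y/D-2t/(yD^2)$. For $y^2\le t/3$ its absolute value is at least $1/(3t|y|)$, so $J(\rho_t)\ge ct^{-3/2}$.

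We therefore work with a smaller class. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We denote by $\mathcal C(L,m)$ the set of probabilities with a positive density $p$ such that $\log p$ is locally Lipschitz and
$$|\nabla\log p(x)|\le L\langle x\rangle\quad\text{a.e.},\qquad\int\langle x\rangle^4p(x)\,dx\le m.$$
Every finite mixture of nondegenerate Gaussians belongs to such a class. So does $\mu*N(0,\sigma^2I_d)$ for $\sigma>0$ and any $\mu$ with finite fourth moment, since its score is bounded by $\sigma^{-2}(3|x|+4\int|y|d\mu)$, see \cite[Proposition 2]{PW}.

We first prove an estimate for smooth data. The quantity $|C|^2$ in it is the third order expression of Calabi \cite{Cal}.

\begin{Proposition}\label{calabi}
Let $r$ be admissible and let $A$ be a positive definite Hessian field. Set
$$s_t=\delta\big(((1-t)I_d+tA)^{-1}\big),\qquad v=A^{-1/2}s_0,\qquad w=A^{1/2}s_1,$$
and $C_{abc}=A_{abc}/\sqrt{\alpha_a\alpha_b\alpha_c}$, $|C|^2=\sum_{a,b,c}C_{abc}^2$. Then
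$$\int_0^1\E_r|s_t|^2dt=\E_r[v\cdot w]+\tfrac13\E_r|C|^2\le2d^3\,\E_r\big(|v|^2+|w|^2\big).$$
\end{Proposition}

\begin{pf}
Let $f_t(\alpha)=(1-t+t\alpha)^{-1}$. We have $\partial_t(tf_t)=f_t^2$ and $f_t[a,b]=-tf_t(a)f_t(b)$. It follows that
$$\tau_{f_t}(a,b,c)=\partial_t\big(t^3f_t(a)f_t(b)f_t(c)\big).$$
Integrating (\ref{spectral}) in $t$ gives $\int_0^1\E_r|s_t|^2dt=\E_r\Tr(A^{-1}D^2U)+\frac13\E_r|C|^2$. By (\ref{bochner}) the first term is $\E_r[s_0\cdot s_1]=\E_r[v\cdot w]$. This proves the identity.

To bound $|C|^2$ we cancel $D^2U$ once more. Let $M$ be a smooth symmetric matrix field. We have $\partial_b(A^{-1})_{ac}=-A_{abc}/(\alpha_a\alpha_c)$ and
$$(\delta M)_c=(Ms_0)_c-\sum_a\partial_aM_{ac},\qquad(\delta(A^{-1}M))_c=(Ms_1)_c-\sum_a\frac{\partial_aM_{ac}}{\alpha_a}.$$
Apply (\ref{bochner}) to the pairs $(Me_c,A^{-1}e_c)$ and $(e_c,A^{-1}Me_c)$, sum over $c$ and subtract. The terms with $D^2U$ cancel, and so do the terms $s_0\cdot Ms_1$. We obtain $\E_r\mathcal A=\E_r\mathcal B$, where
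$$\mathcal A=\sum_{a,b,c}\frac{A_{abc}\,\partial_aM_{bc}}{\alpha_a\alpha_c},\qquad\mathcal B=\sum_{a,c}\partial_aM_{ac}\Big(s_{1,c}-\frac{s_{0,c}}{\alpha_a}\Big).$$

We choose $M=\sum_jA(A+\alpha_jI_d)^{-1}$. This is the partial trace, over the second factor, of $(A\otimes I_d)(A\otimes I_d+I_d\otimes A)^{-1}$, so it is smooth. Differentiating that expression gives
$$\partial_aM_{bc}=\kappa_{bc}A_{abc}\quad(b\ne c),\qquad\partial_aM_{bb}=\sqrt{\alpha_a}\sum_j\omega_{bj}(C_{abb}-C_{ajj}),$$
where
$$\kappa_{bc}=\sum_j\frac{\alpha_j}{(\alpha_b+\alpha_j)(\alpha_c+\alpha_j)},\qquad\omega_{bj}=\frac{\alpha_b\alpha_j}{(\alpha_b+\alpha_j)^2}\le\frac14.$$
For $b\ne c$ put $\ell_{bc}=(\alpha_b+\alpha_c)\kappa_{bc}$. The indices $j=b$ and $j=c$ contribute $\frac12$ each to $\ell_{bc}$, and every other index contributes at most $1$. Thus $1\le\ell_{bc}\le d-1$. Substituting and symmetrizing,
\begin{align*}
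\mathcal A&=\tfrac12\sum_a\sum_{b\ne c}\Big(\ell_{bc}C_{abc}^2+\omega_{bc}(C_{abb}-C_{acc})^2\Big),\\
\mathcal B&=\sum_{a\ne c}\Big(\kappa_{ac}C_{aac}(\alpha_aw_c-\alpha_cv_c)+\omega_{ac}(C_{ccc}-C_{aac})(w_c-v_c)\Big).
\end{align*}
Keeping in $\mathcal A$ only the terms with $a\in\{b,c\}$, we find
\begin{equation}\label{Alow}
\mathcal A\ge\sum_{a\ne c}\Big(\ell_{ac}C_{aac}^2+\omega_{ac}(C_{ccc}-C_{aac})^2\Big).
\end{equation}
By the Cauchy--Schwarz inequality,
$$\mathcal B^2\le\mathcal A\sum_{a\ne c}(\ell_{ac}+2\omega_{ac})(v_c^2+w_c^2)\le d(d-1)\,\mathcal A\,(|v|^2+|w|^2).$$
Let $\mathcal E=\E_r(|v|^2+|w|^2)$. Since $\E_r\mathcal A=\E_r\mathcal B$ is finite, we conclude that $\E_r\mathcal A\le d(d-1)\mathcal E$.

The entries of $C$ whose indices are not all equal contribute at most $\frac32\sum_a\sum_{b\ne c}C_{abc}^2\le3\mathcal A$ to $|C|^2$. For the other entries, the definition $s_1=\delta(A^{-1})$ reads $w_c-v_c=\sum_aC_{aac}$. Together with (\ref{Alow}) this gives
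$$\sum_cC_{ccc}^2\le2|w-v|^2+2(d-1)\mathcal A.$$
Hence $\E_r|C|^2\le(4+(2d+1)d(d-1))\mathcal E\le4d^3\mathcal E$. As $\E_r[v\cdot w]\le\mathcal E/2$, the result follows.
\end{pf}

\begin{Theorem}\label{integrated}
If $P,Q\in\mathcal C(L,m)$, then $\mathcal J(P,Q)\le4d^3L^3m$.
\end{Theorem}

\begin{pf}
Assume first that the densities $p,q$ are smooth. The optimal map $T=\nabla\varphi$ between two smooth positive densities on $\R^d$ is a smooth diffeomorphism of $\R^d$ \cite{CEF}. Let $A=DT$, and define $s_t,v,w$ as in Proposition \ref{calabi}, with weight $p$. By (\ref{score}), $s_0=s_P$, $s_1=s_Q\circ T$ and $J(\rho_t)=\int|s_t|^2dP$.

We have
$$\dv(\langle T\rangle^2T)=\langle T\rangle^2\Tr A+2T\cdot AT\ge\langle T\rangle^2\Tr A.$$
Fix $\eta\in C_c^\infty$ with $0\le\eta\le1$ and $\eta=1$ on the unit ball. We integrate by parts against $\eta(x/n)p(x)$ and let $n\to\infty$. Fatou's lemma and H\"older's inequality give
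\begin{equation}\label{trace}
\int\langle T\rangle^2\Tr A\,dP\le L\int\langle x\rangle\langle T\rangle^3dP\le Lm.
\end{equation}
Since $|w|^2=s_1\cdot As_1\le L^2\langle T\rangle^2\Tr A$, we get $\int|w|^2dP\le L^3m$. The same argument for $T^{-1}$ gives $\int|v|^2dP\le L^3m$.

Now apply Proposition \ref{calabi} to the admissible weight $\chi_n^2p$, with $\chi_n=\eta(T/n)$. This change of weight leaves $s_t$ unchanged on $\{|T|<n\}$, and subtracts $2A^{-1/2}\nabla\chi_n/\chi_n$ from both $v$ and $w$. By (\ref{trace}),
$$\int|A^{-1/2}\nabla\chi_n|^2dP\le n^{-2}\|\nabla\eta\|_\infty^2\int\Tr A\,dP\to0.$$
Letting $n\to\infty$ we obtain $\mathcal J(P,Q)\le2d^3\int(|v|^2+|w|^2)dP\le4d^3L^3m$.

In general, let $\psi_h$ be a mollifier supported in the ball of radius $h$, and let $P_h$ have density proportional to $\tilde p_h=\exp(\psi_h*\log p)$. Its score is bounded by $L(1+h)\langle x\rangle$. We have $\tilde p_h\to p$ pointwise, and $\tilde p_h\le\psi_h*p$ by Jensen's inequality. Hence $\int\tilde p_h\to1$, $\limsup\int\langle x\rangle^4dP_h\le m$, and $P_h\to P$ in $\W_2$ as $h\to0$. Define $Q_h$ likewise. The optimal couplings converge weakly, and so do the interpolations for each $t$. Lower semicontinuity of $J$ and Fatou's lemma complete the proof.
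\end{pf}

We can now bound the effect of the regularization in terms of the marginals alone. Inequality (\ref{known}) below is Theorem 1 of \cite{CRLVP} when the densities are bounded and have bounded support (see also \cite{CT}). We include the extension to unbounded supports that we need.

\begin{Theorem}\label{cost}
If $P,Q\in\mathcal P_2$ have finite entropy, then for all $\varepsilon>0$
\begin{equation}\label{known}
0\le R_\varepsilon(P,Q)\le\tfrac{\varepsilon^2}{16}\mathcal J(P,Q).
\end{equation}
Consequently, if $P,Q\in\mathcal C(L,m)$, then
$$0\le R_\varepsilon(P,Q)\le\tfrac14d^3L^3m\,\varepsilon^2,\qquad|S_\varepsilon(P,Q)-\W_2^2(P,Q)|\le\tfrac14d^3L^3m\,\varepsilon^2.$$
\end{Theorem}

\begin{pf}
For the lower bound take $\gamma\in\Pi(P,Q)$ with $I_\varepsilon[\gamma]<\infty$. Let $\gamma_n$ be $\gamma$ conditioned on the set where $|x|$, $|y|$, $p(x)$ and $q(y)$ are at most $n$. Then $I_\varepsilon[\gamma_n]\to I_\varepsilon[\gamma]$. The marginals of $\gamma_n$ have bounded densities and supports, so the lower bound of \cite{CRLVP} applies to them. They converge weakly to $P$ and $Q$ with bounded second moments, and $H$ and $\W_2$ are lower semicontinuous under such convergence. Hence $R_\varepsilon(P,Q)\ge0$.

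For the upper bound assume $\mathcal J(P,Q)<\infty$. We recall from \cite[Sections 9.3 and 10.4]{AGS} that $H$ is convex along $\rho_t$, and that
\begin{equation}\label{tangent}
H(\nu)\ge H(\mu)-\E[s_\mu(Z)\cdot(Z'-Z)]
\end{equation}
if $(Z,Z')$ is an optimal coupling of $\mu,\nu\in\mathcal P_2$ and $J(\mu)<\infty$. Let $(X,Y)$ be optimal for $P,Q$ and let $Z_t=(1-t)X+tY$. The function $t\mapsto H(\rho_t)$ is finite, convex and lower semicontinuous on $[0,1]$, hence absolutely continuous. By (\ref{tangent}) its derivative is $-\E[s_{\rho_t}(Z_t)\cdot(Y-X)]$ for almost every $t$.

Let $\Gamma(x,\cdot)=N(x,\frac\varepsilon2I_d)$ and write $K$ for the relative entropy. For $\gamma\in\Pi(P,Q)$,
$$I_\varepsilon[\gamma]=\varepsilon K(\gamma|P\otimes\Gamma)+\varepsilon H(P)-\tfrac{d\varepsilon}2\log(\pi\varepsilon).$$
The minimum of $K(\gamma|P\otimes\Gamma)$ over $\Pi(P,Q)$ is convex and weakly lower semicontinuous in $Q$. By the Gibbs variational principle and convex duality it equals
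$$\sup_g\Big\{\int g\,dQ-\int\log(\Gamma e^g)\,dP\Big\},$$
where $g$ ranges over bounded smooth functions with bounded derivatives.

For such a $g$, the function $u_t=\log\big(e^g*N(0,\frac\varepsilon2(1-t)I_d)\big)$ solves $\partial_tu=-\frac\varepsilon4(\Delta u+|\nabla u|^2)$. Integrating the Laplacian by parts, we have for almost every $t$
\begin{align*}
\frac d{dt}\E u_t(Z_t)&=\E\Big[\nabla u_t(Z_t)\cdot\big(Y-X-\tfrac\varepsilon4s_{\rho_t}(Z_t)\big)-\tfrac\varepsilon4|\nabla u_t(Z_t)|^2\Big]\\
&\le\tfrac1\varepsilon\E\big|Y-X-\tfrac\varepsilon4s_{\rho_t}(Z_t)\big|^2.
\end{align*}
Integration in $t$ bounds the supremum by
$$\tfrac1\varepsilon\W_2^2(P,Q)+\tfrac12\big(H(Q)-H(P)\big)+\tfrac\varepsilon{16}\mathcal J(P,Q),$$
which proves (\ref{known}).

Laws in $\mathcal C(L,m)$ have finite entropy, since $\log p$ grows at most quadratically. Moreover
$$S_\varepsilon(P,Q)-\W_2^2(P,Q)=R_\varepsilon(P,Q)-\tfrac12R_\varepsilon(P,P)-\tfrac12R_\varepsilon(Q,Q).$$
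It remains to apply Theorem \ref{integrated} to the three pairs.
\end{pf}

The Gaussian expansion in the Introduction shows that the order $\varepsilon^2$ cannot be improved in either bound.

\section{Regularized barycenters.}

Fix $P,Q\in\mathcal C(L,m)$ and $t\in(0,1)$. For $\nu\in\mathcal P_2$ with finite entropy let
$$V_\varepsilon(\nu)=(1-t)\W_{2,\varepsilon}^2(P,\nu)+t\,\W_{2,\varepsilon}^2(Q,\nu),$$
and define $V_0$ in the same way with $\W_2^2$. A minimizer of $V_\varepsilon$ is the regularized barycenter studied in \cite{dBL}. A minimizer of $V_\varepsilon-\frac\varepsilon2H$ is the debiased barycenter of \cite{Ch}. Both can now be compared with the minimizer $\rho_t$ of $V_0$ without assuming anything about $\rho_t$. The comparison of the functionals follows the proof of Theorem 3.2 in \cite{Ch}.

\begin{Theorem}\label{bary}
Let $P,Q\in\mathcal C(L,m)$, $0<t<1$ and $B=d^3L^3m/(4t(1-t))$.
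\begin{itemize}
\item[(i)] If $\nu$ minimizes $V_\varepsilon-\frac\varepsilon2H$, then
$$V_0(\nu)-V_0(\rho_t)+\tfrac\varepsilon2K(\rho_t|\nu)\le B\varepsilon^2.$$
\item[(ii)] If $\nu$ minimizes $V_\varepsilon$ and $\varepsilon\le1$, then
$$\W_2(\rho_t,\nu)+K(\rho_t|\nu)\le c\,\varepsilon^{1/5},$$
where $c$ depends only on $d$, $L$, $m$ and $t$.
\end{itemize}
\end{Theorem}

\begin{pf}
Write $\rho=\rho_t$. By (\ref{R}),
$$V_\varepsilon(\nu)=V_0(\nu)+\tfrac\varepsilon2H(\nu)+r_\varepsilon(\nu)+\text{constant},$$
where $r_\varepsilon(\nu)=(1-t)R_\varepsilon(P,\nu)+tR_\varepsilon(Q,\nu)\ge0$. The geodesics from $\rho$ to $P$ and to $Q$ are pieces of the geodesic from $P$ to $Q$. So (\ref{known}) and Theorem \ref{integrated} give
$$r_\varepsilon(\rho)\le\frac{\varepsilon^2}{16}\Big(\frac{1-t}t\int_0^tJ(\rho_u)du+\frac t{1-t}\int_t^1J(\rho_u)du\Big)\le B\varepsilon^2.$$

Let $\nu$ minimize $G=V_\varepsilon-\theta\varepsilon H$, with $\theta\in\{0,\frac12\}$. The functional $V_\varepsilon-\varepsilon H$ is convex, because $H(\gamma)=K(\gamma|P\otimes\nu)+H(P)+H(\nu)$ on $\Pi(P,\nu)$ and $K$ is jointly convex. For the mixtures $\nu_u=(1-u)\nu+u\rho$ we have
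$$H(\nu_u)\le(1-u)H(\nu)+uH(\rho)-uK(\rho|\nu_u).$$
We use $G(\nu)\le G(\nu_u)$, divide by $u$ and let $u\to0$. Lower semicontinuity of $K$ gives $(1-\theta)\varepsilon K(\rho|\nu)\le G(\rho)-G(\nu)$. With $\Delta=V_0(\nu)-V_0(\rho)\ge0$, it follows that
\begin{equation}\label{compare}
\Delta+(1-\theta)\varepsilon K(\rho|\nu)\le(\tfrac12-\theta)\varepsilon\big(H(\rho)-H(\nu)\big)+B\varepsilon^2.
\end{equation}
For $\theta=\frac12$ this is (i).

For (ii), let $c$ denote constants that depend only on $d,L,m,t$. Theorem \ref{main} gives $J(\rho)\le c$. By (\ref{tangent}) and (\ref{compare}) with $\theta=0$,
\begin{equation}\label{last}
\Delta+\varepsilon K(\rho|\nu)\le c\,\varepsilon\,\W_2(\rho,\nu)+B\varepsilon^2.
\end{equation}
We show that $\W_2(\rho,\nu)\le c\Delta^{1/6}$. This is the exponent obtained for compact supports in \cite{CDM}.

Take $Z\sim\nu$, optimally coupled with both $X\sim P$ and $Y\sim Q$. Let $T=\nabla\varphi$ be the optimal map from $P$ to $Q$, and let $D=\varphi(X)+\varphi^*(Y)-X\cdot Y\ge0$. Expanding the squares,
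$$\Delta=\E|Z-(1-t)X-tY|^2+2t(1-t)\E D.$$
In particular
$$\W_2(\rho,\nu)\le\Delta^{1/2}+\|Y-T(X)\|_2\le\Delta^{1/2}+c,$$
and (\ref{last}) gives $\Delta\le c$.

Let $z=he_j$ with $0<h\le1$. Convexity of $\varphi$ gives $D\ge z\cdot(Y-T(X+z))$, and therefore
$$(Y_j-T_j(X))_+\le D/h+T_j(X+z)-T_j(X).$$
Put $a_z(x)=\min(1,p(x+z)/p(x))$. Then $0\le1-a_{\pm z}(x)\le2Lh\langle x\rangle$, and a change of variables gives $\E[a_z(X)T_j(X+z)]=\E[a_{-z}(X)T_j(X)]$. Hence
\begin{align*}
\E(Y_j-T_j(X))_+\le{}&\E\big[(1-a_z(X))|Y-T(X)|\big]+\E D/h\\
&+\E\big[(a_{-z}(X)-a_z(X))T_j(X)\big]\le c(h+\Delta/h).
\end{align*}
Since $Y-T(X)$ is centered, optimizing in $h$ gives $\|Y-T(X)\|_1\le c\Delta^{1/2}$. Both $Y$ and $T(X)$ have law $Q$, so by H\"older's inequality
$$\|Y-T(X)\|_2\le\|Y-T(X)\|_1^{1/3}\,\|Y-T(X)\|_4^{2/3}\le c\Delta^{1/6}.$$
Thus $\W_2(\rho,\nu)\le c\Delta^{1/6}$. Inserting this in (\ref{last}) gives $\Delta\le c\,\varepsilon^{6/5}$, and then both bounds in (ii).
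\end{pf}

\end{document}
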